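\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\kap}{\kappa_\nu}
\newcommand{\Tstar}{\mathcal T_\nu^\star}
\newcommand{\Rate}{\mathfrak R_\nu}
\newcommand{\SC}{\mathrm{S\&C}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dd}{\mathrm d}

\title{A Short Proof of Optimality for Bayesian Fixed-Confidence\\ Best-Arm Identification with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{HHT26b} on Bayesian best-arm identification with error budget $\delta$ and abstention budget $\alpha$. For Gaussian priors and rewards and small budgets, the optimal expected sample size has order $\kap^2[1+\log((\alpha+\delta)/\delta)]/(\alpha+\delta)$, where $\kap$ measures the prior mass near ties. The theorem also identifies the leading constant for fixed $\alpha$, and for $\alpha\downarrow0$ with $\alpha/\delta\to\infty$, and shows that \textsc{Screen-and-Confirm} attains all three bounds. We derive the three lower bounds from one inequality, applied to piecewise linear maps that reverse and shrink the gap between two arms. No fixed-budget theory, flat subprior or mixture of alternatives is needed. The three upper bounds, for the unchanged algorithm, follow from a second inequality.
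\end{abstract}

\section{Introduction}

In fixed-confidence best-arm identification (FC-BAI), a learner samples several arms until it can name the one with the largest mean at a prescribed error level \citep{EMM06,GK16}. The Bayesian version draws the means from a known prior and averages both error and cost over that prior \citep{JKY24}. Most of the cost then comes from rare instances whose two leading arms are almost tied. Permission to abstain on such instances can save many samples.

\citet{HHT26b} determined the size of this saving in the Gaussian model. Their proof, the only one we know, uses a different lower-bound argument in each of three regimes. The longest truncates the policy at a continuum of horizons, applies a fixed-budget bound at each horizon, and integrates the resulting tail estimates. That fixed-budget bound rests on a flat subprior and on seven lemmas of \citet{HHT26a}. This paper asks: \emph{can a single comparison between an instance and one alternative give all three lower bounds, with their exact constants?}

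It can. Swapping the two largest means, at distance $\Gamma$, costs $\Gamma^2/2$ units of information per pull of those arms. This is four times too much for the exact constant. If we swap them and also shrink their gap by a factor $\epsilon$, the cost falls to $(1+\epsilon)^2\Gamma^2/8$. The Jacobian of this map inflates the error budget by $1/\epsilon$. The error budget enters only through a logarithm, so this loss is of lower order.

\paragraph{Contributions.}
We prove Theorems 1 and 2 of \citet{HHT26b} and their optimality corollary in full, without invoking any result from the bandit literature.
\begin{enumerate}[leftmargin=*]
\item \textbf{One Inequality for All Lower Bounds.}
Lemma~\ref{lem:transport} and two choices of a map replace the three arguments in their Appendix E, together with the imported fixed-budget lemmas. The universal constant in the uniform bound improves from $(\log2)/64$ to $1/4$.

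\item \textbf{A Direct Analysis of the Algorithm.}
We bound the probability of reaching a screening stage using the marginal Gaussian law of the empirical means. This removes the need to track earlier stages or the true gap. We then charge the overhead of confirmation to the last screening stage. One cost bound results, and it covers every regime.

\item \textbf{One Limit for the Prior.}
A single application of dominated convergence gives all the required asymptotics of the characteristic time. Three-way ties need no separate estimate.
\end{enumerate}

\subsection{Related Work}

\paragraph{Frequentist FC-BAI.}
Our pointwise inequality \eqref{eq:pointwise} is a linearized form of the change-of-measure lemma of \citet[Lemma 1]{KCG16}, or of the Donsker--Varadhan inequality; we include its proof. The characteristic time, its Gaussian upper bound in \eqref{eq:sandwich}, and the description of the closest alternative by a weighted mean of two arms are due to \citet{GK16}.

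\paragraph{Bayesian FC-BAI.}
\citet{JKY24} identified the role of $\kap$. They proved a lower bound of order $\kap^2/\delta$ by swapping the top two means and integrating over the prior. \citet{RP26} extend the swap to general priors by integrating against the mass that the prior shares with its swapped image. These arguments are the closest to ours. Both concern $\alpha=0$ and use the exact swap, which is the case $\epsilon=1$, $\theta=1/2$ of our map \eqref{eq:map}. Varying $\epsilon$ and $\theta$ is what yields the exact constants.

\paragraph{Abstention.}
\citet{HHT26a} treat a fixed budget and \citet{HHT26b} treat fixed confidence. The algorithm and the statements of Theorems~\ref{thm:upper} and~\ref{thm:lower} belong to the latter paper, as do the conclusions of Lemma~\ref{lem:prior} about the law of the characteristic time. Step 2 of Appendix~\ref{app:risk} and the division of the risk in Step 3 follow its feasibility proof. We also borrow from its fixed-$\alpha$ argument the device of capping the characteristic time, which reflects the dual formula for conditional value-at-risk \citep{RU00}.

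\section{Problem Formulation and Preliminaries}

\subsection{Model and Risk Constraints}

There are $K\ge2$ arms. Under the prior $P_\nu$, their means $\mu_i\sim\mathcal N(\nu_i,\sigma_0^2)$ are independent, with densities $f_i$ and distribution functions $F_i$. We ignore the null set on which two means coincide. Write $a^\star=a^\star(\mu)$ for the best arm and $\mu_{(1)}>\dots>\mu_{(K)}$ for the ordered means, and let $\Gamma:=\mu_{(1)}-\mu_{(2)}$.

In round $t$, a policy chooses an arm $A_t$ using past observations and an independent random seed. It then observes a fresh reward $X_t\sim\mathcal N(\mu_{A_t},1)$. At a stopping time $\tau$ it outputs $D\in[K]\cup\{?\}$, where $?$ means abstention. Let $N_i(\tau)$ count the pulls of arm $i$. We write $\Pp_\mu,\E_\mu$ for a fixed instance and $\Pp_\nu,\E_\nu$ for averages over the prior.

Throughout, $\delta>0$, $\alpha\ge0$ and $\alpha+\delta\le1$. A policy is \emph{$(\delta,\alpha)$-feasible} if
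\[
 \Pp_\nu(\tau<\infty)=1,\qquad \Pp_\nu(D\notin\{a^\star,?\})\le\delta,\qquad \Pp_\nu(D=\,?)\le\alpha .
\]
Let $\Tstar(\delta,\alpha)$ be the infimum of $\E_\nu[\tau]$ over feasible policies. We abbreviate
\[
 s:=\alpha+\delta,\qquad L:=1+\log(s/\delta)\ge1 .
\]
The letter $C$ denotes a finite constant that depends only on $(K,\nu,\sigma_0)$ and may change between occurrences.

\subsection{Near Ties and the Characteristic Time}

The \emph{near-tie density} and the \emph{rate} are
\[
 \kap:=\sum_{i\ne j}\int_\R f_i(x)f_j(x)\prod_{k\notin\{i,j\}}F_k(x)\,\dd x\in(0,\infty),
 \qquad \Rate(\delta,\alpha):=\frac{\kap^2L}{s},
\]
where the sum runs over ordered pairs. For $w\in[0,\infty)^K$, with $0/0:=0$, define the information and the \emph{characteristic time} by
\begin{equation}\label{eq:H}
 I(\mu,w):=\min_{i\ne a^\star}\frac{w_{a^\star}w_i}{w_{a^\star}+w_i}\frac{(\mu_{a^\star}-\mu_i)^2}{2},
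 \qquad \frac1{H(\mu)}:=\max_{\|w\|_1=1}I(\mu,w).
\end{equation}
By homogeneity in $w$, we have $I(\mu,w)\le\|w\|_1/H(\mu)$. As a function of the gaps $\mu_{a^\star}-\mu_i$, the time $H$ is nonincreasing in each gap and homogeneous of degree $-2$. For $t>0$ and $a\in(0,1)$, define $W(t)$, $h_a$ and $V_\nu(a)$ by
\[
 W(t):=\E_\nu[H\ind\{H\le t\}],\qquad P_\nu(H>h_a)=a,\qquad V_\nu(a):=W(h_a).
\]

\begin{lemma}[Law of the Characteristic Time]\label{lem:prior}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $8/\Gamma^2\le H\le4K/\Gamma^2$.
\item $H$ has no atoms, $W$ is continuous, and $a\mapsto h_a$ is a well-defined, continuous, decreasing bijection from $(0,1)$ onto $(0,\infty)$.
\item For $G=H$ and for $G=8/\Gamma^2$, the functions
\[
 \sqrt t\,P_\nu(G>t)\qquad\text{and}\qquad t^{-1/2}\,\E_\nu[G\ind\{G\le t\}]
\]
are bounded on $(0,\infty)$ and tend to $\sqrt8\,\kap$ as $t\to\infty$.
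\item $h_a\le C/a^2$, and both $a^2h_a$ and $aV_\nu(a)$ tend to $8\kap^2$ as $a\downarrow0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:prior}.

\section{Algorithm and Upper Bounds}

\subsection{\textsc{Screen-and-Confirm} (S\&C)}

We recall the algorithm of \citet{HHT26b}, with all its parameters unchanged.

\paragraph{Calibration.}
Put $c_0:=K(K-1)/(2\sigma_0\sqrt\pi)$ and
\begin{gather*}
 \eta:=\tfrac1{10}L^{-1/8},\qquad a:=(1-4\eta)s,\qquad \gamma:=(1-8\eta)^{-2},\qquad \beta:=\max\{1,\log(s/\delta)\},\\
 d_0:=\frac{\sqrt{8/h_a}}{1+2\eta},\qquad d_j:=2^jd_0,\qquad J:=\max\{0,\lceil\log_2(1/d_0)\rceil\},\\
 Z:=\min\Big\{\frac43,\,4^{-J}+6c_0d_0\Big\},\qquad
 q_j:=\min\Big\{\frac14,\frac{\eta s}{Z4^j}\Big\},\qquad
 m_j:=\Big\lceil\frac{2}{\eta^2d_j^2}\log\frac{2K}{q_j}\Big\rceil .
\end{gather*}
Note that $\eta\le1/10$, $3s/5\le a<s$, $\gamma\le25$ and $\beta\le L$. Also, $d_J\ge1$ and $d_j<1$ for $0\le j<J$.

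\paragraph{Screening.}
For $j=J,J-1,\dots,0$, take $m_j$ fresh samples of each arm. Let $\overline X_{i,j}$ be their means and $b$ the arm with the largest one, breaking ties by index. The stage \emph{succeeds} if $\overline X_{b,j}-\overline X_{i,j}>d_j$ for all $i\ne b$. Screening ends at the first success. If no stage succeeds, \emph{reject}.

\paragraph{Hardness Check.}
After a success at stage $j$, set $\ell_i:=\overline X_{b,j}-\overline X_{i,j}-2\eta d_j$ for $i\ne b$. Thus
\begin{equation}\label{eq:ell}
 \ell_i>(1-2\eta)d_j>d_j/2 .
\end{equation}
Consider an instance with best arm $b$ and gaps $\ell$. Let $H(\ell)$ be its characteristic time and $w$ a maximizer in \eqref{eq:H}; all $w_i$ are positive because the maximum is positive. If $H(\ell)>\gamma h_a$, \emph{reject}.

\paragraph{Confirmation.}
Otherwise take $M_i:=\lceil nw_i\rceil$ fresh samples of each arm $i$, where
\[
 n:=\Big\lceil H(\ell)\Big(\sqrt\beta+\sqrt{\log((K-1)/q_j)}\Big)^2\Big\rceil ,
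\]
and let $\overline Y_i$ be their means. Output $b$ if
\[
 \xi_i:=\frac{\overline Y_b-\overline Y_i}{\sqrt{1/M_b+1/M_i}}>\sqrt{2\beta}\qquad\text{for all }i\ne b .
\]
If this test fails, \emph{reject}.

\paragraph{Terminal Rule.}
A rejection ends sampling. An independent coin then outputs the current $b$ with probability $\delta/s$ and $?$ with probability $\alpha/s$.

\subsection{Feasibility and Expected Cost}

\begin{theorem}[Achievability]\label{thm:upper}
For all budgets, $\SC$ is $(\delta,\alpha)$-feasible and its stopping time $\tau^{\SC}$ has a deterministic bound. Moreover:
\begin{enumerate}[label=(\roman*)]
\item \textup{(\textbf{All budgets})} $\E_\nu[\tau^{\SC}]\le C\,\Rate(\delta,\alpha)$.
\item \textup{(\textbf{Fixed abstention})} For fixed $\alpha\in(0,1)$,
\[
 \limsup_{\delta\downarrow0}\frac{\E_\nu[\tau^{\SC}]}{\log(1/\delta)}\le V_\nu(\alpha).
\]
\item \textup{(\textbf{Vanishing abstention})} Along any sequence with $\alpha\to0$ and $\alpha/\delta\to\infty$,
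\[
 \limsup\frac{\alpha\,\E_\nu[\tau^{\SC}]}{\log(\alpha/\delta)}\le8\kap^2 .
\]
\end{enumerate}
\end{theorem}

\emph{Proof Sketch.}
Stage $j<J$ is reached only if two empirical means of stage $j+1$ lie within $d_{j+1}$ of each other. Under $\Pp_\nu$ their difference is Gaussian with variance at least $2\sigma_0^2$, so this has probability $O(d_j)$. That estimate controls the risk and the screening cost, and leads to
\begin{equation}\label{eq:upper}
 \frac{\E_\nu[\tau^{\SC}]}{L}\le(1+\eta)\gamma\,W(\gamma h_a)+\frac{C\eta}{s}.
\end{equation}
All three parts follow from \eqref{eq:upper} and Lemma~\ref{lem:prior}. Appendices~\ref{app:risk} and~\ref{app:cost} contain the full proof.

\section{Lower Bounds}

\begin{theorem}[Converse]\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textup{(\textbf{All small budgets})} There is $s_0=s_0(K,\nu,\sigma_0)>0$ such that $\Tstar(\delta,\alpha)\ge\frac14\Rate(\delta,\alpha)$ whenever $\alpha+\delta<s_0$.
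\item \textup{(\textbf{Fixed abstention})} For fixed $\alpha\in(0,1)$,
\[
 \liminf_{\delta\downarrow0}\frac{\Tstar(\delta,\alpha)}{\log(1/\delta)}\ge V_\nu(\alpha).
\]
\item \textup{(\textbf{Vanishing abstention})} Along any sequence with $\alpha\to0$ and $\alpha/\delta\to\infty$,
\[
 \liminf\frac{\alpha\,\Tstar(\delta,\alpha)}{\log(\alpha/\delta)}\ge8\kap^2 .
\]
\end{enumerate}
\end{theorem}

For a given policy, write
\[
 \KL(\mu,\lambda):=\frac12\sum_{k=1}^K\E_\mu[N_k(\tau)]\,(\mu_k-\lambda_k)^2 .
\]
The theorem rests on the following lemma, which pairs each instance $\mu$ with one alternative $T\mu$.

\begin{lemma}[Transporting the Error Budget]\label{lem:transport}
Fix a $(\delta,\alpha)$-feasible policy with $\E_\nu[\tau]<\infty$. Let $B\subseteq\R^K$, $G:B\to(0,\infty)$ and $T:B\to\R^K$ be measurable, and let $\rho,Q\in(0,\infty)$. Suppose that
\begin{enumerate}[label=\textup{(\alph*)}]
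\item for almost every $\mu\in B$, arm $a^\star(\mu)$ is strictly suboptimal at $T\mu$;
\item for almost every $\mu\in B$, $\KL(\mu,T\mu)\le\rho\,\E_\mu[\tau]/G(\mu)$;
\item for every Borel set $E$, $P_\nu(\mu\in B,\ T\mu\in E)\le Q\,P_\nu(E)$.
\end{enumerate}
Then, for every $h>0$,
\begin{equation}\label{eq:lower}
 \frac{\rho\,\E_\nu[\tau]}{L}\ge\E_\nu\big[\min\{G,h\}\ind_B\big]-\Big(1+\frac{eQ}{L}\Big)sh .
\end{equation}
\end{lemma}

\emph{Proof Sketch of Theorem~\ref{thm:lower}.}
For (i) and (iii), $T$ moves the top two means toward each other at equal speeds until they have just crossed, and $G=8/\Gamma^2$. For (ii), $T$ moves the best arm and its hardest challenger, at speeds taken from a finite grid to match the policy's allocation, and $G=H$. In both cases $Q$ does not depend on the policy or the budgets, so $eQ/L\to0$ as $\alpha/\delta\to\infty$. Appendix~\ref{app:lower} proves the lemma and the theorem.

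\begin{corollary}[Optimality]\label{cor:main}
Let $\mathcal T(\delta,\alpha)$ denote either $\Tstar(\delta,\alpha)$ or $\E_\nu[\tau^{\SC}]$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha+\delta<s_0$, then $\frac14\Rate(\delta,\alpha)\le\Tstar(\delta,\alpha)\le\E_\nu[\tau^{\SC}]\le C\,\Rate(\delta,\alpha)$.
\item For fixed $\alpha\in(0,1)$, $\lim_{\delta\downarrow0}\mathcal T(\delta,\alpha)/\log(1/\delta)=V_\nu(\alpha)$. Hence
\[
 \lim_{\alpha\downarrow0}\,\lim_{\delta\downarrow0}\frac{\alpha\,\mathcal T(\delta,\alpha)}{\log(1/\delta)}=8\kap^2 .
\]
\item If $\alpha\to0$ and $\alpha/\delta\to\infty$, then $\alpha\mathcal T(\delta,\alpha)/\log(\alpha/\delta)\to8\kap^2$. Hence, for $0<p<1$,
\[
 \lim_{\delta\downarrow0}\frac{\delta^p\,\mathcal T(\delta,\delta^p)}{\log(1/\delta)}=8(1-p)\kap^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Feasibility gives $\Tstar\le\E_\nu[\tau^{\SC}]$, so the two theorems bound both quantities from both sides. The iterated limit follows from Lemma~\ref{lem:prior}(iv). For $\alpha=\delta^p$, use $\log(\alpha/\delta)=(1-p)\log(1/\delta)$.
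\end{proof}

\section{Conclusion}

The optimal rate and both exact constants follow from two non-asymptotic inequalities, \eqref{eq:upper} and \eqref{eq:lower}. The main point is that a prior-averaged error constraint survives, up to a constant factor, any map that carries the prior to a measure dominated by a multiple of it. The alternative can therefore be placed arbitrarily close to a tie, as in the frequentist theory. Like the original proof, ours does not determine the leading constant when $\alpha/\delta$ stays bounded.

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{9}
\bibitem[Even-Dar et~al.(2006)]{EMM06}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
\emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

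\bibitem[Garivier and Kaufmann(2016)]{GK16}
A.~Garivier and E.~Kaufmann.
Optimal best arm identification with fixed confidence.
In \emph{Conference on Learning Theory}, 2016. arXiv:1602.04589.

\bibitem[Huang et~al.(2026a)]{HHT26a}
Y.~Huang, Y.~Hou, and V.~Y.~F. Tan.
Bayesian best-arm identification with abstention: A polynomial-to-exponential phase transition.
arXiv:2606.29203, 2026a.

\bibitem[Huang et~al.(2026b)]{HHT26b}
Y.~Huang, Y.~Hou, and V.~Y.~F. Tan.
Bayesian fixed-confidence best-arm identification with abstention.
arXiv:2610.30384, 2026b.

\bibitem[Jang et~al.(2024)]{JKY24}
K.~Jang, J.~Komiyama, and K.~Yamazaki.
Fixed confidence best arm identification in the Bayesian setting.
arXiv:2402.10429, 2024.

\bibitem[Kaufmann et~al.(2016)]{KCG16}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 17(1):1--42, 2016.

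\bibitem[Rockafellar and Uryasev(2000)]{RU00}
R.~T. Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk.
\emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem[Russo and Pacchiano(2026)]{RP26}
A.~Russo and A.~Pacchiano.
The shape of sample complexity in Bayesian best-arm identification.
arXiv:2612.24843, 2026.
\end{thebibliography}

\appendix

\section{Prior Law of the Characteristic Time}\label{app:prior}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
\textbf{Step 1: Comparison with the Gap.}
Since $xy/(x+y)\le(x+y)/4$, the term of the second-best arm in \eqref{eq:H} gives $1/H\le\Gamma^2/8$. Conversely, take $w_{a^\star}=4/\Gamma^2$ and $w_i=4/(\mu_{a^\star}-\mu_i)^2$ for $i\ne a^\star$. Then $1/w_{a^\star}+1/w_i\le(\mu_{a^\star}-\mu_i)^2/2$, so $I(\mu,w)\ge1$ and $H\le\|w\|_1$. Thus
\begin{equation}\label{eq:sandwich}
 \frac8{\Gamma^2}\le H\le\frac8{\Gamma^2}+\sum_{k=3}^K\frac4{(\mu_{(1)}-\mu_{(k)})^2}\le\frac{4K}{\Gamma^2},
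\end{equation}
which proves (i).

\medskip\noindent\textbf{Step 2: Quantiles.}
By homogeneity, $H(\mu)=\|\mu\|_2^{-2}H(\mu/\|\mu\|_2)$. Given the direction of $\mu$, its length has a positive density on $(0,\infty)$. Hence so does $H$, and (ii) follows.

\medskip\noindent\textbf{Step 3: One Limit.}
The two functions in (iii) equal $\sqrt t\,\E_\nu[\psi(G/t)]$, with $\psi(x)=\ind\{x>1\}$ and $\psi(x)=x\ind\{x\le1\}$ respectively. In both cases
\[
 0\le\psi(x)\le\min\{1,x\},\qquad \int_0^\infty\psi(8/u^2)\,\dd u=\sqrt8 .
\]
Let $S_i:=\max_{k\ne i}\mu_k$. On $\{a^\star=i\}$, fix the other means and substitute $\mu_i=S_i+u/\sqrt t$. Then $\Gamma=u/\sqrt t$ and
\[
 \sqrt t\,\E_\nu[\psi(G/t)]=\sum_{i=1}^K\E\int_0^\infty f_i\big(S_i+u/\sqrt t\big)\,\psi(G/t)\,\dd u ,
\]
where $\E$ averages over the other means. By \eqref{eq:sandwich}, the integrand is at most $\|f_i\|_\infty\min\{1,4K/u^2\}$. This bound is integrable and independent of $t$, which proves boundedness.

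For $k\ge3$, the gap $\mu_{(1)}-\mu_{(k)}$ is at least $\mu_{(2)}-\mu_{(3)}>0$, which does not depend on $t$. So \eqref{eq:sandwich} also gives $G/t\to8/u^2$. As $\psi$ is continuous except at $1$, dominated convergence yields the limit $\sqrt8\sum_i\E[f_i(S_i)]$. This equals $\sqrt8\,\kap$, because $S_i$ has density $\sum_{j\ne i}f_j\prod_{k\notin\{i,j\}}F_k$. This proves (iii).

For (iv), take $G=H$ and $t=h_a$. The two functions become $a\sqrt{h_a}$ and $V_\nu(a)/\sqrt{h_a}$. The square of the first is $a^2h_a$, and their product is $aV_\nu(a)$.
\end{proof}

\section{Proof of Feasibility}\label{app:risk}

\begin{proof}[Proof of feasibility in Theorem~\ref{thm:upper}]
\textbf{Step 1: Reaching a Stage.}
Generate the samples of all screening stages in advance. Let $p_j$ be the $\Pp_\nu$-probability that stage $j$ is reached. For $j<J$, reaching stage $j$ requires $|\overline X_{i,j+1}-\overline X_{k,j+1}|\le d_{j+1}$ for some $i<k$. Under $\Pp_\nu$, each such difference is Gaussian with variance at least $2\sigma_0^2$. Therefore
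\begin{equation}\label{eq:reach}
 p_j\le\binom K2\frac{2d_{j+1}}{2\sigma_0\sqrt\pi}=2c_0d_j\qquad(j<J).
\end{equation}
Together with $p_j\le1$, this gives $\sum_{j=0}^J4^{-j}p_j\le\min\{4/3,\,4^{-J}+4c_0d_0\}\le Z$. Hence
\begin{equation}\label{eq:pq}
 \sum_{j=0}^Jp_jq_j\le\eta s .
\end{equation}
Let $\mathcal E$ be the event that $\max_i|\overline X_{i,j}-\mu_i|\le\eta d_j$ at every reached stage $j$. Given $\mu$ and the earlier stages, stage $j$ violates this bound with probability at most $2Ke^{-m_j\eta^2d_j^2/2}\le q_j$. So $\Pp_\nu(\mathcal E^c)\le\eta s$ by \eqref{eq:pq}.

\medskip\noindent\textbf{Step 2: Accurate Screening.}
Suppose that $\mathcal E$ holds. If stage $j$ succeeds, then by \eqref{eq:ell},
\[
 0<\ell_i\le\mu_b-\mu_i\le\ell_i+4\eta d_j\le(1+8\eta)\ell_i\le\sqrt\gamma\,\ell_i\qquad(i\ne b).
\]
By monotonicity and homogeneity of $H$, it follows that
\begin{equation}\label{eq:accurate}
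 b=a^\star,\qquad H(\mu)\le H(\ell)\le\gamma H(\mu).
\end{equation}
A failed hardness check therefore implies $H(\mu)>h_a$. If no stage succeeds, the failure of stage $0$ gives $\Gamma\le(1+2\eta)d_0=\sqrt{8/h_a}$, so $H(\mu)\ge h_a$. Thus $\mathcal E$ and a rejection before confirmation occur together with probability at most $P_\nu(H\ge h_a)=a$.

\medskip\noindent\textbf{Step 3: Confirmation.}
Condition on $\mu$ and on screening data that lead to confirmation at stage $j$. Each $\xi_i$ is then Gaussian with variance one. On $\mathcal E$, its mean is at least
\[
 \ell_i\sqrt{\frac{n\,w_bw_i}{w_b+w_i}}\ge\sqrt{\frac{2n}{H(\ell)}}\ge\sqrt{2\beta}+\sqrt{2\log\frac{K-1}{q_j}} .
\]
By a union bound, the test fails with conditional probability at most $q_j$. By \eqref{eq:pq}, $\mathcal E$ and a failed test occur together with probability at most $\eta s$. The total probability of rejection is thus at most $a+2\eta s=(1-2\eta)s$. The terminal rule therefore abstains with probability at most $\alpha$ and errs with probability at most $(1-2\eta)\delta$.

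An arm $b\ne a^\star$ enters confirmation only on $\mathcal E^c$. Then $\xi_{a^\star}$ has negative mean, so the test passes with conditional probability at most $e^{-\beta}\le\delta/s$. This adds at most $\eta\delta$ to the error probability, which stays below $\delta$.

Finally, there are only $J+1$ stages, and $H(\ell)\le\gamma h_a$ whenever confirmation is run. So $\tau^{\SC}$ has a deterministic bound.
\end{proof}

\section{Expected Sampling Cost}\label{app:cost}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)--(iii)]
\textbf{Step 1: Screening Cost.}
By Lemma~\ref{lem:prior}(iv), $1/d_0\le C/s$ for all budgets, and $d_0\le Cs$ for all sufficiently small $s$. Since $4^{-J}\le2^{-J}\le d_0$, we get $Z\le\min\{4/3,Cd_0\}\le Cs$ for all budgets. Hence $1/q_j\le C4^j/\eta$. Using $\log(1/\eta)\le1/\eta$,
\[
 m_j\le1+C(1+j)\eta^{-3}d_j^{-2}.
\]
By \eqref{eq:reach} and $d_J\ge1$, we have $p_j\le Cd_j$ for every $j\le J$. Also $\sum_jp_j\le1+4c_0$, because $d_j<1$ for $j<J$. Since $\eta^{-4}\le10^4L$,
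\begin{equation}\label{eq:screen}
 \sum_{j=0}^Jp_jm_j\le C+\frac{C}{\eta^3d_0}\sum_{j\ge0}\frac{1+j}{2^j}\le\frac{C}{\eta^3s}\le\frac{C\eta L}{s}.
\end{equation}

\medskip\noindent\textbf{Step 2: Confirmation Cost.}
Suppose confirmation is run at stage $j$. By \eqref{eq:ell} and Lemma~\ref{lem:prior}(i), $H(\ell)\le16K/d_j^2$. As $16(1+1/\eta)\le2/\eta^2$ for $\eta\le1/10$,
\[
 (1+1/\eta)\,H(\ell)\log\frac{K-1}{q_j}\le Km_j .
\]
Apply $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ in the definition of $n$. With $\beta\le L$ and $K+1\le2Km_j$, this gives
\[
 \sum_{i=1}^KM_i\le n+K\le(1+\eta)L\,H(\ell)+3Km_j .
\]
By \eqref{eq:accurate} and the hardness check,
\[
 H(\ell)\le\gamma H(\mu)\ind\{H(\mu)\le\gamma h_a\}+\gamma h_a\ind_{\mathcal E^c}.
\]
Add the screening pulls and take expectations:
\[
 \E_\nu[\tau^{\SC}]\le4K\sum_{j=0}^Jp_jm_j+(1+\eta)\gamma L\,\big[W(\gamma h_a)+\eta s\,h_a\big].
\]
Now \eqref{eq:screen} and $h_a\le C/s^2$ yield \eqref{eq:upper}.

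\medskip\noindent\textbf{Step 3: The Three Regimes.}
We evaluate \eqref{eq:upper} with Lemma~\ref{lem:prior}. Part (i) follows from $W(\gamma h_a)\le C\sqrt{h_a}\le C/s$. In the other two regimes $L\to\infty$, so $\eta\to0$, $\gamma\to1$ and $a\sim s\sim\alpha$. In (ii), $L\sim\log(1/\delta)$ and $W(\gamma h_a)\to V_\nu(\alpha)$ by continuity. In (iii), $L\sim\log(\alpha/\delta)$ and $W(\gamma h_a)\sim\kap\sqrt{8h_a}\sim8\kap^2/\alpha$. In both cases $C\eta/s=o(1/\alpha)$ is negligible.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{The Transport Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Almost every $\mu\in B$ satisfies (a), (b) and $\E_\mu[\tau]<\infty$. Fix such a $\mu$, and put $\lambda:=T\mu$ and $\mathsf C:=\{\tau<\infty,\ D=a^\star(\mu)\}$. The log-likelihood ratio of $\mu$ to $\lambda$ at time $\tau$ is
\[
 \Lambda=\sum_{t=1}^\tau\Big[\tfrac12(\mu_{A_t}-\lambda_{A_t})^2+(\mu_{A_t}-\lambda_{A_t})(X_t-\mu_{A_t})\Big].
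\]
Under $\Pp_\mu$ the second terms are martingale differences with bounded conditional variance, so optional stopping gives $\E_\mu[\Lambda]=\KL(\mu,\lambda)$. The likelihood-ratio identity gives $\E_\mu[e^{-\Lambda}\ind_{\mathsf C}]=\Pp_\lambda(\mathsf C)$ and $\E_\mu[e^{-\Lambda}]\le1$. From $x\le e^x-1$ we obtain
\begin{equation}\label{eq:pointwise}
 L\,\Pp_\mu(\mathsf C)-\KL(\mu,\lambda)=\E_\mu[L\ind_{\mathsf C}-\Lambda]\le\E_\mu\big[e^{L\ind_{\mathsf C}-\Lambda}\big]-1\le e^L\,\Pp_\lambda(\mathsf C).
\end{equation}
Multiply by $\min\{G(\mu),h\}$ and use (b):
\[
 \rho\,\E_\mu[\tau]\ge L\min\{G(\mu),h\}-Lh\,\Pp_\mu(\mathsf C^c)-he^L\,\Pp_{T\mu}(\mathsf C).
\]
Integrate over $B$ against $P_\nu$. By feasibility, $\Pp_\mu(\mathsf C^c)$ integrates to at most $s$. By (a), $\Pp_{T\mu}(\mathsf C)$ is at most the error probability at $T\mu$, so by (c) it integrates to at most $Q\delta$. Since $e^L\delta=es$, dividing by $L$ gives \eqref{eq:lower}.
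\end{proof}

\subsection{Reversing and Shrinking a Gap}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to consider feasible policies with $\E_\nu[\tau]<\infty$. Write $w_k:=\E_\mu[N_k(\tau)]$, so that $\|w\|_1=\E_\mu[\tau]$ is finite for almost every $\mu$. Let $f$ be the density of $P_\nu$ and $\mathbf e_1,\dots,\mathbf e_K$ the coordinate vectors.

Fix $\epsilon\in(0,1]$. For $i\ne j$ and $\theta\in[0,1]$, define the linear map
\begin{equation}\label{eq:map}
 T_{ij}^\theta\mu:=\mu-(1+\epsilon)(\mu_i-\mu_j)\big(\theta\mathbf e_i-(1-\theta)\mathbf e_j\big).
\end{equation}
It fixes the hyperplane $\{\mu_i=\mu_j\}$ pointwise and multiplies $\mu_i-\mu_j$ by $-\epsilon$. So its determinant is $-\epsilon$, and condition (a) of Lemma~\ref{lem:transport} holds whenever $i=a^\star(\mu)$. Moreover,
\begin{equation}\label{eq:mapKL}
 \KL(\mu,T_{ij}^\theta\mu)=(1+\epsilon)^2\,\frac{(\mu_i-\mu_j)^2}{2}\,\big[w_i\theta^2+w_j(1-\theta)^2\big].
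\end{equation}

\medskip\noindent\textbf{Step 1: Equal Speeds Give (i) and (iii).}
Let $T\mu:=T_{ij}^{1/2}\mu$, where $i$ and $j$ are the best and second-best arms of $\mu$. By \eqref{eq:mapKL}, condition (b) holds with $G=8/\Gamma^2$ and $\rho=(1+\epsilon)^2$.

Both moved means remain in $[\mu_j,\mu_i]$, so the best and second-best arms of $T\mu$ are $j$ and $i$. Thus $T\mu$ determines $(i,j)$ and then $\mu$; that is, $T$ is injective. Also $\|T\mu\|_2\le\|\mu\|_2$, since $T$ preserves $\mu_i+\mu_j$ and does not increase $|\mu_i-\mu_j|$. Therefore
\[
 \sigma_0^2\log\frac{f(\mu)}{f(T\mu)}=\frac{\|T\mu\|_2^2-\|\mu\|_2^2}{2}+\langle\mu-T\mu,\nu\rangle\le\Gamma\,|\nu_i-\nu_j| .
\]
Choose $r>0$, depending only on the prior, so that $f(\mu)\le2f(T\mu)$ on $B:=\{\Gamma\le r\}$. A change of variables gives
\[
 P_\nu(\mu\in B,\ T\mu\in E)\le2\int_B\ind_E(T\mu)f(T\mu)\,\dd\mu\le\frac2\epsilon\,P_\nu(E).
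\]
So (c) holds with $Q=2/\epsilon$.

Fix $x>0$ and take $h=8(\kap x/s)^2$. Since $8/\Gamma^2$ is bounded outside $B$, Lemma~\ref{lem:prior}(iii) gives
\[
 \E_\nu\big[\min\{G,h\}\ind_B\big]\sim2\kap\sqrt{8h}=\frac{16\kap^2x}{s}\qquad(s\to0).
\]
Insert this in \eqref{eq:lower} and take the infimum over policies:
\begin{equation}\label{eq:quadratic}
 \frac{\Tstar(\delta,\alpha)}{\Rate(\delta,\alpha)}\ge\frac{8}{(1+\epsilon)^2}\Big[2x-\Big(1+\frac{2e}{\epsilon L}\Big)x^2-o(1)\Big]\qquad(s\to0).
\end{equation}
Here $o(1)$ depends only on $s$, $x$ and the prior.

For (i), take $\epsilon=1$ and $x=1/7$. Since $1+2e/L<7$, the right side of \eqref{eq:quadratic} is at least $2/7-o(1)$. This exceeds $1/4$ for all small $s$.

For (iii), take $x=1$. Since $L\to\infty$, the right side tends to $8/(1+\epsilon)^2$. Now use $\Rate(\delta,\alpha)\sim\kap^2\log(\alpha/\delta)/\alpha$ and let $\epsilon\downarrow0$.

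\medskip\noindent\textbf{Step 2: Speeds from a Finite Grid Give (ii).}
Fix an integer $R\ge1$, and take $\epsilon=1/R$ and $B=\{\|\mu\|_2\le R\}$. Given $\mu$, let $i=a^\star(\mu)$ and let $j$ be the first arm attaining the minimum in $I(\mu,w)$. Put $u:=w_j/(w_i+w_j)$, with $0/0=0$. Let $\theta$ be the point of $\{0,\epsilon,2\epsilon,\dots,1\}$ nearest to $u$, taking the smaller in a tie, and set $T\mu:=T_{ij}^\theta\mu$.

The grid contains $0$ and $1$, so $|\theta-u|\le\min\{\epsilon/2,\,u,\,1-u\}$. Hence
\[
 (\theta-u)^2\le\tfrac\epsilon2\min\{u,1-u\}\le\epsilon\,u(1-u),
\]
and
\[
 w_i\theta^2+w_j(1-\theta)^2=(w_i+w_j)\big[u(1-u)+(\theta-u)^2\big]\le(1+\epsilon)\frac{w_iw_j}{w_i+w_j}.
\]
By \eqref{eq:mapKL},
\[
 \KL(\mu,T\mu)\le(1+\epsilon)^3I(\mu,w)\le(1+\epsilon)^3\,\frac{\E_\mu[\tau]}{H(\mu)} .
\]
This is (b) with $G=H$ and $\rho=(1+\epsilon)^3$.

Although $T$ depends on the policy, at each point it agrees with one of finitely many fixed linear maps. A change of variables for each of them gives (c) with
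\[
 Q=\frac1\epsilon\sum_{i\ne j}\ \sum_{\theta\in\{0,\epsilon,\dots,1\}}\ \max_{\mu\in B}\frac{f(\mu)}{f(T_{ij}^\theta\mu)}<\infty .
\]
This constant depends on neither the policy nor $\delta$.

Apply \eqref{eq:lower} with $h=h_\alpha$, take the infimum over policies, and let $\delta\downarrow0$. Then $s\to\alpha$ and $L\sim\log(1/\delta)\to\infty$, so
\[
 \Big(1+\frac1R\Big)^3\liminf_{\delta\downarrow0}\frac{\Tstar(\delta,\alpha)}{\log(1/\delta)}
 \ge\E_\nu\big[\min\{H,h_\alpha\}\ind\{\|\mu\|_2\le R\}\big]-\alpha h_\alpha .
\]
As $R\to\infty$, the right side increases to $\E_\nu[\min\{H,h_\alpha\}]-\alpha h_\alpha=V_\nu(\alpha)$. This proves (ii).
\end{proof}

\end{document}
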